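# Separating All Inequalities of Bounded Defect for the Planar Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

Branch and cut algorithms for the maximum planar subgraph problem rely on valid inequalities $c^Tx\le c(E)-r$ for the planar subgraph polytope. If $c$ is nonnegative and integral, we call the integer $r$ the defect of the inequality. Jünger and Mutzel found several classes of facets of this form, and asked for separation algorithms both for these and for classes not yet discovered.

We prove that, for every fixed $r$, the class of *all* valid inequalities of defect at most $r$ can be separated exactly in deterministic polynomial time. Equivalently, a cheapest multigraph on the edges of a given graph which stays nonplanar after any $r-1$ edge deletions can be found in polynomial time. Neither the graph nor the support of the inequality is restricted. The proof rests on a structure theorem for minimum planarizing edge sets. As a consequence, the lower bound on the deleted weight given by any fixed Chvátal closure of the Kuratowski relaxation can be matched up to a factor $1+\varepsilon$, for fixed $\varepsilon>0$, in polynomial time. The degree of the polynomial grows very fast with $r$.

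**Key words:** Planar subgraph polytope, separation, Kuratowski inequalities, skewness, Chvátal closure

## 1. Introduction

A set of edges of a graph $G=(V,E)$ is planarizing if its deletion leaves a planar graph. Finding a planarizing set of minimum weight, or equivalently a maximum planar subgraph, is NP-hard [GJ79]. Jünger and Mutzel [JM96] approached the problem through the polytope $\mathcal{PLS}(G)$, the convex hull of the incidence vectors of the planar subgraphs of $G$.

Apart from nonnegativity, every facet of this polytope has the form $c^Tx\le c(E)-r$ with $c$ nonnegative and integral. The *defect* $r$ is the total coefficient that must be deleted. The classes in [JM96] have the following defects.

| Inequality | Defect |
|---|---|
| Kuratowski | $1$ |
| subdivision | $2$ |
| $V_{2k}$ | $k-2$ |
| flower $F_{4k}$ | $2k-2$ |
| Euler, for $K_k$ | $(k-3)(k-4)/2$ |

Edge splitting and zero lifting preserve the defect. The defect of a 2-sum with integral multipliers is the corresponding combination of the two defects. Further facets were found by Hicks [H08].

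To use such inequalities one has to find a violated one. In [JM96] this is done heuristically for the Kuratowski and Euler inequalities, and better separation, for known or new classes, is named as the most promising refinement. Later work developed other models and additional constraints [CHW19, CW18].

Two lines of research come close to this question. The first concerns disjoint paths of minimum total length. Björklund and Husfeldt [BH19] treated two paths, and recently Zhao and Xiao [ZX26] gave a polynomial algorithm for any fixed number. After enumerating branch nodes and their neighbours, their theorem separates the Kuratowski inequalities and so settles defect one. This reduction breaks down at defect two. Different paths of the support may carry different coefficients, and the support of a facet may have arbitrarily many branch nodes (Theorem 2).

The second line concerns set covering. Balas and Ng [BN89] characterized the facets with coefficients in $\{0,1,2\}$. Bienstock and Zuckerberg [BZ04, BZ06] constructed relaxations which imply all valid inequalities with nonnegative integral coefficients and bounded right hand side. Their size is polynomial in the number of covering constraints. In our case this is the number of Kuratowski subgraphs, which can be exponential.

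We give an exact polynomial separation algorithm for all valid inequalities of defect at most $r$, for every fixed $r$. In particular, it returns a cutting plane whenever an inequality from the table with bounded $k$, or any subdivision of one, is violated. Like the algorithm in [ZX26], it stores cheapest partial solutions for regions defined by distances, and its analysis excludes a rich system of short connections within an optimum solution. The new difficulty is that a cheaper solution must survive all deletions of fewer than $r$ edges simultaneously. We do not use the results of [ZX26] or the unique linkage theorem [RS09].

In section 2 we state the main theorem and study the structure of optimum solutions. Section 3 contains the algorithm. In section 4 we derive the consequences for linear programming bounds.

## 2. Inequalities of Bounded Defect

The graph $G$ is simple. We write $V(H)$ for the set of nonisolated nodes of a graph or multigraph $H$, and $N(B)$ for the set of nodes outside $B$ with a neighbour in $B$. A function is extended to sets by summation. A **Kuratowski subgraph** is a subdivision of $K_5$ or $K_{3,3}$. Its nodes of degree at least three are its **branch nodes**, and the subdivided edges are its **branches**.

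### 2.1 Defect and skewness

The **skewness** $\mathrm{sk}(H)$ of a multigraph is the minimum size of a planarizing set. For a nonnegative integral vector $c$, let $G_c$ be the multigraph with $c_e$ copies of each edge $e$.

**Lemma 1** *For $r\ge1$, the inequality $\sum_e c_e(1-x_e)\ge r$ is valid for $\mathcal{PLS}(G)$ if and only if $\mathrm{sk}(G_c)\ge r$. It remains valid if every $c_e$ is replaced by $\min\{c_e,r\}$.*

**Proof.** A minimal planarizing set of $G_c$ contains all or none of the copies of an edge, which gives the first claim. A set of fewer than $r$ edges cannot contain $r$ copies of an edge, which gives the second. □

Thus a most violated inequality of defect $r$ at a point $x\in[0,1]^E$ is found by applying the following theorem with $\ell_e=1-x_e$.

**Theorem 1 (Separation)** *Let $r\ge1$ be fixed. Given a nonplanar graph $G$ and rational lengths $\ell_e\ge0$, one can compute in deterministic polynomial time a vector $c\in\{0,\dots,r\}^E$ which minimizes $\ell^Tc$ subject to $\mathrm{sk}(G_c)\ge r$.*

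The proof is completed in section 3. First we show that subdivisions of finitely many graphs do not account for the facets in question.

**Theorem 2** *There are facet-defining inequalities of defect two whose supports have minimum degree three and arbitrarily many nodes.*

**Proof.** For $q\ge4$ take nodes $a_i,b_i,u_i,v_i$ for $1\le i\le q$, and put $a_{q+1}=b_1$, $b_{q+1}=a_1$. The $i$-th tile consists of the edges
$$a_ia_{i+1},\quad b_ib_{i+1},\quad u_iv_i,\quad a_iu_i,\quad v_ia_{i+1},\quad b_iu_i,\quad v_ib_{i+1}.$$
The union $G$ of the tiles lies on a Möbius strip. After one edge is deleted, every tile still has disjoint paths from $a_i$ to $a_{i+1}$ and from $b_i$ to $b_{i+1}$. Together with the paths $a_iu_ib_i$ in three intact tiles they give a subdivision of $K_{3,3}$. Hence $x(E)\le|E|-2$ is valid.

In one tile, delete two of the first three edges, or the first with the fourth or fifth, or the second with the sixth or seventh. The strip can then be cut across at a single node, so the remaining graph is planar. These seven pairs form a connected graph on the seven edges whose only cycle is a triangle. Hence their incidence vectors are linearly independent. All tiles together give $|E|$ affinely independent points which satisfy the inequality with equality. □

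### 2.2 Kuratowski subgraphs of small weight

The first lemma uses the familiar device of routing a subgraph along a given tree as far as possible. Its case analysis is related to Theorems 1 and 4 of [JM96].

**Lemma 2** *Let $T$ be a tree in a nonplanar simple graph $H$. Then $H$ has a Kuratowski subgraph $K$ such that the smallest subtree $T'$ of $T$ containing all nodes common to $T$ and $K$ has path-width at most $15$.*

**Proof.** Choose $K$ with the fewest edges outside $T$. Call an edge *dispensable* if its deletion leaves $K\cup T$ nonplanar. By the choice of $K$, all dispensable edges lie in $T$. An *ear* is a path of $T$ which meets $K$ exactly in its two ends, neither of them a branch node. Consider an ear with ends $u,v$.

If $u$ and $v$ lie on one branch, the segment between them is dispensable, and $T$ contains a cycle. Suppose they lie on two branches with a common end $z$. Deleting the segment $zu$ and contracting the segment $zv$ gives a Kuratowski graph again. By symmetry both segments are dispensable, and $T$ contains a cycle. So every ear joins two disjoint branches.

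Let $K$ be a subdivision of $K_5$ on $1,\dots,5$, with $u$ on $12$ and $v$ on $34$. There is a subdivision of $K_{3,3}$ with sides $\{u,3,4\}$ and $\{v,1,2\}$ which avoids node $5$. In it, the branch $13$ can be replaced by $15$ and $53$. So the cycle $135$ lies in $T$, which is impossible. In this case there are no ears.

Let $K$ be a subdivision of $K_{3,3}$. Write it as a hexagon $123456$ with diagonals $14,25,36$, where $u$ lies on $12$ and $v$ on $45$. The ear is a fourth diagonal, so the other three are dispensable. The union of two distinct perfect matchings of $K_{3,3}$ contains a cycle. Hence all ears determine the same hexagon, and they join opposite branches of it.

Suppose there are ears $uv'$ and $u'v$, where $u$ precedes $u'$ on $12$ and $v$ precedes $v'$ on $45$. They are disjoint, since no ear joins $u$ to $u'$. The cycle $1254$, the two ears, and either of the paths $165$ and $432$ form a subdivision of $K_{3,3}$. Thus $23$ and $56$ are dispensable, and $T$ contains the cycle $2365$. So ears do not cross.

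We can therefore sweep the interiors of two opposite branches by a pair of nodes, moving one node by one step at a time, so that the ends of every ear between them occur as a pair. Sweep all other branches singly. A component of $T'-V(K)$ has at most two neighbours which are not branch nodes, and at most eight in all. It is a tree with at most eight leaves, so it has a path decomposition with bags of size at most eight. Insert this decomposition at a suitable position of the sweep, and add the branch nodes to all bags. No bag has more than $2+8+6$ nodes. □

A node set $W$ is **$n$-linked** in $H$ if, for every $Z$ with $|Z|\le n$, some component of $H-Z$ contains more than half of $W$ (cf. [R97]). We denote the node set of this component by $\beta_H(Z)$ or $\beta(Z)$. Any two of these sets intersect, and $Z\subseteq Z'$ implies $\beta(Z')\subseteq\beta(Z)$. Adding edges keeps $W$ $n$-linked and can only enlarge $\beta(Z)$. After the deletion of $j$ edges, $W$ is still $(n-j)$-linked.

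Call $Z$ **free** if $\beta(Z')$ meets $Z$ whenever $|Z'|<|Z|$. A **model** of a tree assigns disjoint connected node sets, its *parts*, to the nodes of the tree, so that adjacent nodes get adjacent parts. The next lemma and its proof follow [BRST91, D95, LS15].

**Lemma 3** *Let $W$ be $m$-linked in $H$. For every tree on $m$ nodes there are a free set $Z$ of size $m$ and a model of the tree in $H-\beta(Z)$ with exactly one node of $Z$ in each part.*

**Proof.** We add one leaf at a time, starting with $Z=\{v\}$ for some $v\in\beta(\emptyset)$. Among the sets $Z$ which serve for the first $j<m$ nodes, choose one with $\beta(Z)$ minimal. Let $z\in Z$ lie in the part to which the next leaf must be attached. It has a neighbour $v\in\beta(Z)$, since otherwise $\beta(Z-z)=\beta(Z)$ would miss $Z$. If $Z+v$ is free, we add the part $\{v\}$.

Otherwise there is $Z'$ with $|Z'|\le j$ and $\beta(Z')\subseteq\beta(Z)-v$. We may assume $Z'=N(\beta(Z'))$. Since $Z$ is free, $|Z'|=j$. For $|Z''|<j$, the connected set $\beta(Z'')$ meets both $Z$ and $\beta(Z')$. So it contains a path from $Z$ to $Z'$ within $Z\cup\beta(Z)$. Hence $Z'$ is free, and Menger's theorem gives $j$ disjoint paths from $Z$ to $Z'$ within $Z\cup\beta(Z)$. They avoid $\beta(Z')$. Extending the parts along them contradicts the choice of $Z$. □

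We use the **confluent flow theorem** of Chen et al. [CKLRSV07]. Suppose that nonnegative node supplies can be routed fractionally to $m$ sinks so that the flow through every node, including the sinks and counting its own supply, is at most $\gamma$. Then there are disjoint trees, one containing each sink, which cover all nodes of positive supply and have total supply at most $(1+\ln m)\gamma$ each.

**Lemma 4** *For every $\varepsilon>0$ there is an integer $a=a(\varepsilon)$ with the following property. Let $W$ be $a$-linked in a nonplanar graph $H$. Let $\mu\ge0$ be node weights of total $\bar\mu$, such that the weight outside $\beta(Z)$ is at most $\varepsilon\bar\mu$ whenever $|Z|\le a$. Then some Kuratowski subgraph of $H$ has node weight at most $2\varepsilon\bar\mu$.*

**Proof.** Assume $\bar\mu=1$. Choose $D$ such that $m=2^{D+1}-1$ satisfies
$$(8D+4)^{15}(1+\ln m)/m\le\varepsilon,$$
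and put $a=2m$. Apply Lemma 3 to the complete binary tree of depth $D$.

On $Z\cup\beta(Z)$ consider the flow problem with sinks $Z$, supplies $\mu(v)$ for $v\in\beta(Z)$, and node capacities $1/m$. A cut containing $m$ nodes has capacity at least $1$. If a cut contains a set $Z'$ of fewer nodes, then all nodes of $\beta(Z\cup Z')$ can still reach $Z$, because $Z$ is free. The cut must then contain their supplies. So there is a flow of value at least $1-\varepsilon$. Let $\mu'\le\mu$ be the supplies it routes.

Add the trees given by the confluent flow theorem to the parts of the model. Every part now has $\mu'$-weight at most $(1+\ln m)/m$. Form a tree $T$ from spanning trees of the parts and one edge for each edge of the binary tree. Take $K$ and $T'$ from Lemma 2. The parts meeting $T'$ form a subtree of the binary tree which is a minor of $T'$.

A subtree of path-width at most $w$ has at most $(8D+4)^w$ nodes. Indeed, a path meeting all bags has at most $2D+1$ nodes, each of degree at most three, and its deletion lowers the path-width, so induction applies. Hence $\mu'(V(K))\le\varepsilon$ and $\mu(V(K))\le2\varepsilon$. □

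**Lemma 5** *For every $r\ge 1$ there is $b=b(r)$ with the following property. If $W$ is $b$-linked in a nonplanar graph $H$, there is $Z$ with $|Z|\le b$ such that $H-X$ is nonplanar for all $X\subseteq\beta(Z)$ with $|X|\le r$.*

**Proof.** Put $\varepsilon=1/(3r)$, $a=a(\varepsilon)$, $q=3ra$ and $b=rq+a$. Suppose there is no such $Z$. For $i=1,\dots,q$ choose $Z_i$ such that $\beta(Z_i)$ misses $X_1\cup\dots\cup X_{i-1}$, minimizing first $|Z_i|$ and then $|\beta(Z_i)|$. We have $|Z_i|\le rq$. So we can choose $X_i\subseteq\beta(Z_i)$ with $1\le|X_i|\le r$ and $H-X_i$ planar.

Let $v_1,\dots,v_k$ belong to sets $X_i$ with strictly increasing indices. We claim that $|Z|\ge k$ whenever $|Z|\le a$ and $\beta(Z)$ misses these nodes. Take a counterexample with $k$ minimal. Let $v_k\in X_i$, $B=\beta(Z)$ and $B'=\beta(Z_i)$. The set $B\cup B'=\beta(N(B\cup B'))$ misses $v_1,\dots,v_{k-1}$, so $|N(B\cup B')|\ge|Z|$. Since $|N(\cdot)|$ is submodular, $|N(B\cap B')|\le|Z_i|$. The set $\beta(N(B\cap B'))$ contains $\beta(Z\cup Z_i)$, and therefore lies in $B\cap B'\subseteq B'-v_k$. This contradicts the choice of $Z_i$.

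For every $i$, distribute one unit of weight evenly over $X_i$. By the claim, the weight outside $\beta(Z)$ is at most $a=\varepsilon q$ for $|Z|\le a$. Lemma 4 gives a Kuratowski subgraph of weight at most $2q/(3r)$. But it meets every $X_i$, so its weight is at least $q/r$. □

### 2.3 Critical edges

The **signature** $\sigma_Z(A)$ of a multigraph $A$ with respect to a node set $Z$ is the set of all simple graphs $J$, on $Z$ and six fixed new nodes, for which $A\cup J$ is planar. For $|Z|\le z$ there are at most $\Sigma(z)=2^{2^{\binom{z+6}{2}}}$ signatures.

**Lemma 6** *Let $\sigma_Z(A)=\sigma_Z(A')$, and let the multigraph $J$ meet $A$ and $A'$ only in nodes of $Z$. Then $A\cup J$ is planar if and only if $A'\cup J$ is.*

**Proof.** Let $K$ be a Kuratowski subgraph of $A\cup J$. In $K\cap J$ suppress the nodes of degree two outside $Z$, and remove parallel copies. The resulting graph $J'$ has at most six nodes outside $Z$. Since $A\cup J'$ is nonplanar, so are $A'\cup J'$ and $A'\cup J$. The converse is symmetric. □

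An edge is **critical** if it belongs to some planarizing set of minimum size. The next theorem says that all critical edges, however many there are, can be cut off from a highly linked set by a bounded number of nodes. It is an analogue for planarization of the treewidth reduction theorem for small separators of Marx, O'Sullivan and Razgon [MOR13].

**Theorem 3 (Critical edges)** *For every $r$ there is $s=s(r)$ with the following property. If $W$ is $s$-linked in a multigraph $H$ with $\mathrm{sk}(H)\le r$, there is $Z$ with $|Z|\le s$ such that no critical edge has an end in $\beta(Z)$.*

**Proof.** Put $s(0)=0$ and $s(r)=b+r+r\Sigma(b)s(r-1)$, where $b=b(r)$. We use induction and may assume $\mathrm{sk}(H)=r\ge1$. Take $Z_0$ from Lemma 5, and let $A$ consist of the edges with no end in $\beta(Z_0)$. Every minimum planarizing set $F$ meets $A$. Otherwise we could choose an end in $\beta(Z_0)$ of each of its edges and contradict Lemma 5.

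Classify these sets $F$ by $|F\cap A|$ and $\sigma_{Z_0}(A-F)$. For each class fix one member, and let $F'$ be its intersection with $A$. Then $\mathrm{sk}(H-F')=r-|F'|<r$. By Lemma 6, $F\setminus A$ is a minimum planarizing set of $H-F'$ for *every* $F$ in the class.

Apply the induction hypothesis to $H-F'$ to get a set $Z_{F'}$. Let $Z$ be the union of $Z_0$ and all these sets. The set $\beta_H(Z)$ meets no edge of $A$, so it lies in $\beta_{H-F'}(Z_{F'})$ for every $F'$. Hence it meets no edge of any $F$. □

**Lemma 7** *Let $L$ be a multigraph without isolated nodes, of skewness $r\ge1$, all of whose edges are critical. Then $L$ has at most $r$ components, and each has a spanning tree of maximum degree at most $6r+2$.*

**Proof.** Fix a minimum planarizing set $F_0$ and a node set $S$. For a component $C$ of $L-S$, let $C^+$ consist of the edges with an end in $C$. Call $C$ *clean* if $C^+$ misses $F_0$. At most $r$ components are not clean. A clean component has at least two neighbours, since otherwise $C^+$ would be a planar union of blocks and its edges would not be critical. The case $S=\emptyset$ gives the first claim.

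Contract the clean components in the planar graph $L-F_0$. By Euler's formula, at most $2|S|$ of them have three or more neighbours, and the others determine at most $3|S|$ pairs of neighbours.

Suppose that $r+1$ clean components $C_0,\dots,C_r$ have the same pair $u,v$. Each $C_i^++uv$ is planar, being a minor of $L-F_0$. Let $F$ be a minimum planarizing set meeting $C_0^+$, and let $L'=L-\bigcup C_i$. As $F$ misses some $C_j^+$, the graph $(L'-F)+uv$ is planar. Gluing these planar graphs along $uv$ shows that $F\cap E(L')$ planarizes $L$, a contradiction.

So $L-S$ has at most $r+(3r+2)|S|\le6r|S|$ components for $S\ne\emptyset$. By Win's theorem [W89], a connected graph has a spanning tree of maximum degree at most $d$, where $d\ge3$, if the deletion of any set $S$ leaves at most $(d-2)|S|+2$ components. □

### 2.4 The structure of an optimum solution

From now on $r$ is fixed, and a *constant* is a number depending only on $r$. Let the lengths be positive integers, and let $L=G_c$ be an optimum solution in Theorem 1. Then $\mathrm{sk}(L)=r$ and every edge of $L$ is critical. By Euler's formula, $j$ nodes span at most $3j+r$ edges of $L$, parallel copies counted once.

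Let $\omega(v)$ be the largest length of an edge of $L$ at $v$, with $\omega(v)=0$ for $v\notin V(L)$. Put $\omega_\Delta(v)=\min\{\omega(v),\Delta\}$ and $\kappa=6r+4$. Fix a spanning forest of $L$ as in Lemma 7.

**Lemma 8** *For $\Delta=1,2,4,\dots$ there are partitions of $V(L)$ into subtrees of this forest, called **$\Delta$-cells**, with the following properties.*

*(a) Every $\Delta$-cell $C$ has $\omega_\Delta(C)\le\kappa\Delta$. All but at most $r$ have $\omega_\Delta(C)\ge\Delta$.*

*(b) The tree edges of a $\Delta$-cell are shorter than $\Delta$ and have total length at most $\kappa\Delta$. In particular, the $1$-cells are single nodes.*

*(c) Every $2\Delta$-cell is a union of at most $2\kappa$ $\Delta$-cells. For $\Delta>\omega(V)$ the cells are the components of $L$.*

**Proof.** Start with the components and descend from $2\Delta$ to $\Delta$. A $2\Delta$-cell with $\omega_\Delta(C)<\Delta$ has $\omega_{2\Delta}(C)<2\Delta$. By induction it is a whole component, and we keep it. In any other cell, delete the tree edges of length at least $\Delta$. Each resulting tree has $\omega_\Delta$-weight at least $\Delta$. While such a tree has weight above $\kappa\Delta$, root it and cut off a lowest node, with all its descendants, whose subtree has weight at least $\Delta$. This subtree has weight at most $(\kappa-1)\Delta$, so the rest has weight at least $\Delta$. This gives (a) and (c). For (b), charge every tree edge to its end farther from the root. □

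A **$\Delta$-fan** is a family of node-disjoint paths in $G$, possibly trivial, which end in distinct $\Delta$-cells.

**Theorem 4 (Exchange)** *There is a constant $n_0$ with the following property. Let $\Delta\ge1$ be a power of two, let $H\subseteq G$ have total length at most $\Delta$, and let $W$ be $n_0$-linked in $\Gamma=L\cup H$. Then $\omega(\beta_\Gamma(Z))\le n_0\Delta$ for some $Z$ with $|Z|\le n_0$.*

**Proof.** Put $s=s(r)$, $\Sigma=\Sigma(s)$, $\varepsilon=1/(32r\Sigma)$ and $a=a(\varepsilon)$. Choose an integer $p$ with
$$p-r>\max\{3a\kappa/\varepsilon,\ 48rs\kappa+4r(r+1)\},$$
and put $n_0=20\kappa p+a+s$.

Assume first that all lengths are one. Let $\rho(\Delta)$ be the minimum, over $|Z|\le n_0$, of $|Z|$ plus the number of $\Delta$-cells meeting $\beta_\Gamma(Z)$. We claim that $\rho(\Delta)<p$.

Suppose not. We have $\rho(\Delta)\le2\kappa\rho(2\Delta)$, and $\rho(\Delta)\le r$ for large $\Delta$. After increasing $\Delta$ we may therefore assume that $\rho=\rho(\Delta)$ satisfies $p\le\rho<2\kappa p$. Let $Z_0$ attain the minimum, let $B_0=\beta_\Gamma(Z_0)$, and let $\mathcal C_0$ be the set of cells meeting $B_0$.

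In $\Gamma-B_0$ there is a fan from all nodes of $Z_0$ to cells outside $\mathcal C_0$. Otherwise Menger's theorem gives a node set $Z'$ outside $B_0$ and a set $\mathcal C'$ of cells, with $|Z'|+|\mathcal C'|<|Z_0|$, such that $\beta_\Gamma(Z')$ meets only cells of $\mathcal C_0\cup\mathcal C'$. This contradicts the definition of $\rho$.

Choose such a fan with the fewest nodes. It meets only its end cells and cells of $\mathcal C_0$. Let $U$ be the union of these $\rho$ cells, so that $|U|\ge(p-r)\Delta$. Let $\Phi$ be the simple graph underlying $H\cup L[U]$. It contains the fan and every edge of $\Gamma$ with an end in $B_0$. Hence $W$ is $(a+s)$-linked in $\Phi$. We show that
$$|U\setminus\beta_\Phi(Z)|\le3|Z|\kappa\Delta\qquad\text{for }|Z|\le a+s.\tag{2.1}$$
Let $B=\beta_\Phi(Z)$. The set $B\cap B_0$ contains $\beta_\Gamma(Z\cup Z_0)$, and its neighbours in $\Gamma$ lie in $Z'=Z\cup(Z_0\cap B)$. So $\beta_\Gamma(Z')\subseteq B\cap B_0$, which gives
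$$\rho\le|Z|+|Z_0\cap B|+|\{C\in\mathcal C_0: C\cap B\ne\emptyset\}|.$$
All but at most $|Z|$ of the fan paths starting in $B$ also end in $B$. So $B$ meets at least $\rho-2|Z|$ cells of $U$, and contains those of them which miss $Z$. This proves (2.1).

We now construct a cheaper solution. In $L$, raise the multiplicity of every edge of $\Phi$ to $r$. Then delete copies of edges outside $\Phi$ as long as the skewness stays at least $r$, and call the result $L_1$. If any edge outside $\Phi$ remains, then $\mathrm{sk}(L_1)=r$ and all such edges are critical. By Theorem 3 there is $Z_1$ with $|Z_1|\le s$ such that all edges of $L_1$ with an end in $B_1=\beta_{L_1}(Z_1)$ belong to $\Phi$. If no edge outside $\Phi$ remains, take $Z_1=\emptyset$. Let $A$ consist of the edges of $L_1$ with no end in $B_1$.

For each signature $\sigma_{Z_1}(A-F)$ with $F\subseteq A$ and $|F|<r$, choose one set $F$ which realizes it. The graph $L_1-F$ is nonplanar and contains $\Phi$. By (2.1) and Lemma 4, with weight one on each node of $U$, it has a Kuratowski subgraph $K_F$ with at most $2\varepsilon|U|$ nodes in $U$. Let $L_2$ consist of $A$ and of $r$ copies of every edge which has an end in $B_1$ and lies in some $K_F$. Deleting fewer than $r$ edges leaves a copy of each of these edges, and leaves $A$ with one of the chosen signatures. So $\mathrm{sk}(L_2)\ge r$ by Lemma 6.

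Let $U'=U\cap V(L_2)$. By (2.1), $|U'|\le3s\kappa\Delta+2\varepsilon\Sigma|U|$. At least $(|U|-|U'|)/2$ edges of $L$ have disappeared, and multiplicities have increased only on $H\cup L[U']$. Therefore
$$\ell(L)-\ell(L_2)\ \ge\ \frac{|U|-|U'|}{2}-r(\Delta+3|U'|+r)\ \ge\ \frac{|U|}{4}-\bigl(12rs\kappa+r(r+1)\bigr)\Delta\ >\ 0.$$
This contradiction proves the claim. So there is a set $Z^*$ with $|Z^*|<p$ such that at most $3(p\kappa\Delta+p)+r$ edges of $L$, parallel copies counted once, have an end in $\beta_\Gamma(Z^*)$.

For general lengths, subdivide every edge $e$ of $G$ into $\ell_e$ edges of length one. The set $W$ stays $n_0$-linked. The subdivided $L$ is optimum, since only the smallest multiplicity along a subdivided edge affects the skewness. Take $Z^*$ as above, and obtain $Z$ by replacing every subdivision node in it by both ends of its edge. Then $|Z|<2p$, and the edges of $L$ with an end in $\beta_\Gamma(Z)$, counted once, have total length at most $3(p\kappa\Delta+p)+r$. Twice this number bounds $\omega(\beta_\Gamma(Z))$ and is at most $n_0\Delta$. □

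## 3. The algorithm

Scale the lengths to integers, multiply them by $(r+1)^{|E|}$, and add $(r+1)^{j-1}$ to the length of the $j$-th edge. Distinct vectors in $\{0,\dots,r\}^E$ now have distinct lengths, and the unique optimum $L$ is also optimum for the original lengths. The algorithm assembles $L$ from its restrictions to a polynomial family of node sets. Cells occur only in the analysis.

We use the following constants, in this order. Let $g=4n_0+r+1$, let $R\ge4g$ be a power of two, and put
$$Q=(2\kappa)^{\log_2R},\quad g'=4g+gQ,\quad n_1=4g\cdot3^{g'},\quad M=g\,n_1^{\,g},\quad t=4g(1+\kappa M).$$

*Balls*

Let $X,Y\subseteq V$ with $|X|=|Y|<g$. Let $\mathcal P$ be the shortest system of $|X|$ disjoint paths from $X$ to $Y$, if one exists. The pairing of the ends is not prescribed, so $\mathcal P$ is found by a minimum cost flow computation. Form a digraph with nodes $v^-,v^+$ for $v\in V$ and the following arcs:

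- $(u^+,v^-)$ and $(v^+,u^-)$, of length $\ell_{uv}$, for every edge $uv$;
- $(v^-,v^+)$ if $v$ is not on $\mathcal P$, and $(v^+,v^-)$ if it is, of length zero;
- $(v^-,u^+)$, of length zero, if $u$ immediately precedes $v$ on $\mathcal P$.

Let $d_{\mathcal P}(u,v)$ be the distance from $u^-$ to $v^-$. A **ball** is a set $\{v: d_{\mathcal P}(w,v)\le\tau\}$, or $V$ itself. There are $O(|V|^{2g})$ balls, and they can be listed in polynomial time.

The **boundary** $\partial B$ of a ball consists of its nodes which are joined by an edge of $L$ to a node outside $B$.

*Covering by balls*

For $i\ge0$ put $\Delta_i=R^i$ and $\lambda_i=\Delta_i/M$. A set $A\subseteq V(L)$ is **$i$-small** if every $\Delta_i$-fan which starts in $A$, and whose paths have length at most $g\lambda_i$ each, has at most $g'$ paths. A ball $B$ with $|\partial B|\le t$ is **$0$-good** if $|B\cap V(L)|<g$. For $i\ge1$ it is **$i$-good** if $B\cap V(L)$ is $(i-1)$-small.

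Fix $i$, and write $\Delta=\Delta_i$ and $\lambda=\lambda_i$. Let $f(X)$ be the minimum total length of a $\Delta$-fan whose set of starting nodes is $X$, or $\infty$ if there is none. The greedy selection below is modelled on a matroid covering argument of Geelen and Kabell [GK09].

**Lemma 9** *Every $i$-small set $A$ has a subset $W_0$ with $|W_0|<n_1$ such that, for each $v\in A\setminus W_0$, some $X\subseteq W_0$ with $|X|<g$ satisfies $f(X)<\infty$ and $f(X+v)>f(X)+\lambda$.*

**Proof.** Start with $W_0=\emptyset$. As long as possible, add a new node $v\in A$ such that $f(X+v)\le f(X)+\lambda$ for all $X\subseteq W_0$ with $|X|<g$. Then $f(X)\le g\lambda$ for all $X\subseteq W_0$ with $|X|\le g$. It suffices to show that $|W_0|$ never reaches $n_1$.

Suppose it does. Let $H$ be the union of shortest fans for all $g$-subsets of $W_0$. Its length is at most $n_1^{\,g}g\lambda=\Delta$. Let $\Gamma=L\cup H$. For $W\subseteq W_0$, let $\nu(W)$ be the largest size of a fan in $\Gamma$ which starts in $W$ and whose paths have length at most $g\lambda$ each. For $|W|\ge g$ we have $g\le\nu(W)\le g'$.

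Say that $W$ *splits* if, for some $Z$ with $|Z|\le n_0$, the components of $\Gamma-Z$ can be divided into two groups which meet $W$ in sets $W_1,W_2$ with $|W_1|\ge|W_2|\ge g$. In this case take largest fans for $W_1$ and $W_2$. Discard the paths which meet $Z$ or whose end cell meets $Z$. The remaining paths together form a fan, so
$$\nu(W)\ge\nu(W_1)+\nu(W_2)-4n_0>\nu(W_1).$$
Moreover $|W_1|\ge|W|/3$. Starting from $W_0$ and passing to $W_1$ at most $g'$ times, we reach a set $W$ with $|W|\ge4g$ which does not split.

Let $|Z|\le n_0$. Since $|W\setminus Z|\ge3g$ and $W$ does not split, one component of $\Gamma-Z$ contains all but fewer than $g$ nodes of $W\setminus Z$. Thus $W$ is $n_0$-linked, and $\beta_\Gamma(Z)$ contains $g$ nodes of $W$. Their fan shows that $\beta_\Gamma(Z)$ contains at least $g-2n_0$ whole cells. Hence
$$\omega(\beta_\Gamma(Z))\ge(g-2n_0-r)\Delta>n_0\Delta$$
for every such $Z$, contrary to Theorem 4. □

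**Lemma 10** *There is a constant $n_2$ such that every $i$-small set $A$ is covered by at most $n_2$ $i$-good balls.*

**Proof.** By Lemma 9, $A$ is covered by at most $2^{n_1}$ sets of the form
$$A_X=X\cup\{v\in A: f(X+v)>f(X)+\lambda\},$$
where $X\subseteq A$, $|X|<g$ and $f(X)<\infty$. Fix one such $X$. Let $\mathcal P$ be a shortest fan from $X$, and let $U$ be the union of its end cells. The fan meets no other cell, since otherwise it could be shortened. It is also the shortest system of disjoint paths from $X$ to its set of ends, so it is among the systems which define balls.

We have $d_{\mathcal P}(w,v)>\lambda$ for $w\in A_X$ and $v\in V(L)\setminus U$. For $w\in X$ this holds because $w\in U$ and no arc leaves $w^-$. For $w\notin X$, a path of length at most $\lambda$ from $w^-$ to $v^-$, followed by $(v^-,v^+)$, would augment $\mathcal P$ to a fan from $X+w$ of length at most $f(X)+\lambda$. In particular, $A_X\subseteq U$.

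For a nonempty set $I\subseteq A_X$, let $h(v)$ and $h^+(v)$ be the distances from $\{w^-:w\in I\}$ to $v^-$ and $v^+$, truncated at $\lambda$. Put $\pi(v)=h^+(v)-h(v)$ for $v$ on $\mathcal P$, and $\pi(v)=0$ otherwise. Along a path $v_1v_2\dots$ of $\mathcal P$, the sequence $h(v_1),h^+(v_1),h(v_2),\dots$ is nondecreasing. Hence $\pi\ge0$, and
$$\pi(V)\le g\lambda,\qquad h(v)\le h(u)+\pi(u)+\ell_{uv}\ \text{ for }uv\in E,\qquad h=\lambda\ \text{ on }V(L)\setminus U.\tag{3.1}$$

Form a digraph on $A_X$ with an arc $(u,v)$ whenever $u\ne v$ and $d_{\mathcal P}(u,v)\le\lambda/8$. Suppose an independent set has $q\ge2$ nodes in one cell. Order them by their first visit on a tour which traverses each tree edge of the cell once in each direction. Let $I$ consist of the first, the third, and so on. Along the tour, $h$ rises by more than $\lambda/8$ on $\lfloor q/2\rfloor$ disjoint stretches. By (3.1) and Lemma 8(b), its total rise is at most $(2\kappa M+\kappa g)\lambda$. As $U$ has fewer than $g$ cells, the size of independent sets is bounded by a constant.

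By a theorem of Chvátal and Lovász [CL74], every digraph has an independent set from which every node can be reached by at most two arcs. So a constant number of balls of radius $\lambda/4$, with centres in $A_X$, cover $A_X$. It remains to enlarge each of them to an $i$-good ball.

For a centre $w$ take $I=\{w\}$, and consider $B=\{v:h(v)\le\tau\}$ for $\tau\in[\lambda/4,\lambda/2]$. We have $B\cap V(L)\subseteq U$. By (3.1), the values of $\tau$ for which a given $u\in U$ lies in $\partial B$ have measure at most $\pi(u)+\omega_\Delta(u)$. These measures sum to at most $g(1+\kappa M)\lambda$. So $|\partial B|\le t$ for some $\tau$.

If $i=0$, then $|U|<g$, and $B$ is $0$-good. If $i\ge1$, consider a $\Delta_{i-1}$-fan starting in $B\cap V(L)$ whose paths have length at most $g\lambda_{i-1}\le\lambda/4$. At most $gQ$ of them end in $U$. Along each of the others, $h$ rises by at least $\lambda/2$, so the path has $\pi$-weight at least $\lambda/4$. There are at most $4g$ such paths. Hence $B$ is $i$-good. □

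*The table*

All multigraphs below have the form $G_c$ with $c\in\{0,\dots,r\}^E$. The **profile** of a multigraph $A$ with respect to $Z$ is the set
$$\{(|F|,\sigma_Z(A-F)):F\subseteq E(A),\ |F|<r\}.$$
For $|Z|\le t$ there is a constant number of profiles, and a profile is computed by polynomially many planarity tests [HT74].

The table has a place for each ball $B$, each $Z\subseteq B$ with $|Z|\le t$, and each profile. The place holds the shortest multigraph on $B$ with that profile which has been found so far. Initially all places are empty. In one **round** we perform the following steps in all possible ways.

1. Choose at most $n_2$ multigraphs stored before the round, and one arbitrary multigraph on at most $n_2t+g$ nodes.
2. Give every edge the largest multiplicity it has in any of them.
3. Restrict the result to a ball $B$, choose $Z\subseteq B$ with $|Z|\le t$, compute the profile, and update the corresponding place.

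A round takes polynomial time. Let $i^*$ be least with $R^{i^*}>2\ell(E)$. After $i^*+2$ rounds we return the shortest stored multigraph of skewness at least $r$. This condition is checked by trying all deletions of fewer than $r$ edges.

**Proof of Theorem 1.** The number of rounds is polynomial in the input size, so only correctness remains.

Let $B$ be a ball with $|\partial B|\le t$. The edges of $L$ outside $L[B]$ meet $B$ only in $\partial B$. By Lemma 6, replacing $L[B]$ by a multigraph on $B$ with the same profile with respect to $\partial B$ keeps the skewness at least $r$. Hence $L[B]$ is the unique shortest candidate for its place. Once generated, it stays in the table.

We show that after round $i+1$ the table contains $L[B]$ for every $i$-good ball $B$. For $i=0$, it can be chosen directly in step 1. For $i\ge1$, Lemma 10 covers $B\cap V(L)$ by at most $n_2$ balls $B_j$ which are $(i-1)$-good. By induction all $L[B_j]$ are stored. An edge of $L[B]$ which lies in none of them has both ends in $\bigcup_j\partial B_j$, a set of at most $n_2t$ nodes. These edges can be supplied in step 1, and steps 2 and 3 then produce $L[B]$.

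Finally, $\Delta_{i^*}>\omega(V)$, so there are at most $r$ $\Delta_{i^*}$-cells. Thus $V(L)$ is $i^*$-small, and the ball $V$ is $(i^*+1)$-good. So $L$ is stored and returned. □

## 4. Linear programming bounds

Let $P_r(G)$ be the set of all $x\in[0,1]^E$ which satisfy every valid inequality of defect at most $r$. Thus $P_1(G)$ is the relaxation given by the Kuratowski inequalities.

**Corollary 1** *For fixed $r$, separation and linear optimization over $P_r(G)$ can be done in polynomial time.*

**Proof.** If $G$ is planar, $P_r(G)$ is the unit cube. Otherwise check the bounds, and apply Theorem 1 with $\ell_e=1-x_e$ for each defect $j=1,\dots,r$. By Lemma 1, an inequality of defect $j$ is violated exactly if the optimum is less than $j$. Optimization follows by the ellipsoid method [GLS88]. □

The **Chvátal closure** of a polytope is obtained by adding $a^Tz\ge\lceil b\rceil$ for every valid inequality $a^Tz\ge b$ with integral $a$. The scaling argument in the next proof goes back to Bienstock and Zuckerberg [BZ06].

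**Corollary 2** *Let $k$ and $\varepsilon>0$ be fixed. For nonnegative edge weights $w$, one can compute in polynomial time a lower bound on the minimum weight of a planarizing set which is at least $1/(1+\varepsilon)$ times the minimum of $\sum_e w_e(1-x_e)$ over the $k$-th Chvátal closure of $P_1(G)$.*

**Proof.** Choose $r$ such that $\alpha=1+1/r$ satisfies $\alpha^k\le1+\varepsilon$. We work with the variables $1-x_e$. Let $y$ minimize $w^Ty$ over the image of $P_r(G)$, and let $C_j$ be the image of the $j$-th closure of $P_1(G)$. It suffices to show that every $z\in[0,1]^E$ with $z_e\ge\min\{1,\alpha^jy_e\}$ for all $e$ lies in $C_j$. This is clear for $j=0$.

Let $j\ge1$, and let $a^Tz\ge b$ be valid for $C_{j-1}$, with $a$ integral. Put $S=\{e:a_e<0\text{ or }z_e=1\}$ and $q=\lceil b\rceil-a(S)$. It is enough to prove $\sum_{e\notin S}a_ez_e\ge q$. This inequality holds for the incidence vectors of all planarizing sets, since adding $S$ to such a set keeps it planarizing. If $q\le r$, it therefore holds for $y$, and hence for $z$.

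Let $q>r$. By induction, the point equal to $1$ on $S$ and to $z/\alpha$ elsewhere lies in $C_{j-1}$. So the sum is at least $\alpha(b-a(S))>\alpha(q-1)\ge q$. □

## 5. Final remarks

The restriction to fixed defect cannot be dropped from Corollary 1 unless P = NP. For $r=|E|$ the relaxation includes the inequality $x(E)\le|E|-\mathrm{sk}(G)$, so optimizing over it determines the skewness.

The algorithm searches the whole class of inequalities of a given defect. When a subdivided flower inequality is violated, it returns an inequality which is violated at least as much, but which need not be a flower inequality. We have not settled separation within a single named family, or for the $V_{2k}$ and flower inequalities with unbounded $k$.

The constants are far too large for an implementation. It remains to find algorithms of moderate degree for defects one and two, and to decide whether the degree can be made independent of $r$.
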